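# Specifying Credal Sets Succinctly With Probabilistic Logic Programs of Logarithmic Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic answer set programs with interval-valued facts can specify every finitely generated credal set, but the known encoding lists all extreme points. We ask which credal sets, over an explicitly listed set of outcomes, have short programs when numbers are rational and written in binary. For acyclic propositional programs of logarithmic treewidth we give a complete answer. A family of credal sets is specified exactly by such programs of polynomial size if and only if its membership problem is in NP/poly and its extreme points have a common denominator with polynomially many digits. The programs can be taken to be credal polytrees, and logarithmic treewidth is in general necessary. With one observed atom, the extreme points need only have polynomially many digits each. As an application, we determine for which finite sets of coefficient patterns non-strict linear inequalities, combined with intervals, are exponentially more succinct than intervals alone.

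**Keywords:** probabilistic logic programming, credal networks, succinctness, knowledge compilation.

## 1. Introduction

Probabilistic answer set programming combines logical rules with independent random choices, whose probabilities may be given by intervals [3]. Mauá and Cozman [11] showed that such programs specify every finitely generated credal set. Their encoding enumerates the vertices of the set, and so does their translation of interval-valued annotated disjunctions into interval-valued facts. To avoid this cost they introduced rules with linear inequalities, such as

```
P0::x(0);P1::x(1);P2::x(2);P3::x(3) :-
    P1 <= P0, P2 <= P0, P3 <= P0.
```

and

```
P0::x(0);P1::x(1);P2::x(2);P3::x(3) :-
    P1 <= P0, P2 <= 2*P0, P3 <= 4*P0.
```

With $m$ inequalities in place of three, both rules define credal sets with $2^m$ vertices. Yet we will see that the first has an equivalent program with interval-valued facts of size polynomial in $m$, while every such program for the second has $\Omega(2^m)$ bits. The number of vertices therefore does not determine the size of a specification. This paper asks what does.

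Our main tool is a very restricted kind of program, which we call a *chain program*. It reads precise and vacuous facts one at a time and remembers logarithmically many bits. It is both a credal polytree and an ordered decision diagram. For credal sets over an explicit list of outcomes, with rational numbers written in binary, we prove the following.

- Chain programs of polynomial size specify exactly those families whose membership problem is in NP/poly and whose vertices have a short common denominator (Theorem 5). Hence they match every class of acyclic programs with interval-valued facts that has polynomial-time precise inference. The order of their treewidth is optimal (Theorem 6).
- Up to an inverse polynomial error, they match all nondisjunctive propositional programs, whatever the treewidth (Theorem 7).
- The size needed to replace non-strict linear inequalities by intervals is governed by the length of the common denominator. With one observed atom it is always polynomial (Theorem 8).
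- Without observations, intervals and constraints $\pm X\pm Y\le\beta$ can be translated in polynomial time. Adding any other coefficient pattern to intervals forces exponential size in the worst case (Theorem 9).

Earlier reductions of credal sets to vacuous variables use one state per vertex [1, 4]. Liell-Cock and Staton [10] compile imprecise programs into decision diagrams over precise and vacuous coins, and Theorem 5 identifies what such diagrams can express in polynomial size. Inference in credal polytrees is known to be NP-complete [6], but hardness of inference does not say which sets can be represented.

The closest technique is due to Condon [5], who showed that NP has randomized verifiers that read a proof once in logarithmic space. Such a verifier sometimes accepts a false proof, and in our setting this would enlarge the credal set. The central step below is a way of checking in which these errors never take the resulting distribution outside the set, however thin the set is.

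## 2. Background

### 2.1. Credal Sets and Circuits

Let $\Delta_n$ be the set of distributions on $n$ outcomes, and let $\delta_i$ be the point mass on outcome $i$. The credal sets we wish to specify are nonempty polytopes $K\subseteq\Delta_n$ with rational vertices. We write $\operatorname{den}(K)$ for the least positive integer $D$ such that $Dv$ is integral for every vertex $v$.

A *nondeterministic circuit* is a Boolean circuit of fan-in two that accepts an input if some assignment to its auxiliary inputs makes it output 1. The class NP/poly consists of the languages accepted by such circuits of polynomial size. The *membership problem* of a family $K_n\subseteq\Delta_n$ asks whether a given rational vector of length $n$ lies in $K_n$.

### 2.2. Probabilistic Answer Set Programming

We use the language and the extended credal semantics of [11]. A program $\theta$ has logical rules and annotated disjunctions. Each ground annotated disjunction independently picks one of its head atoms. The distribution of this pick is constrained by intervals or, in a *parameterized* annotated disjunction, by linear inequalities, which we take to be non-strict. An *interval program* uses only intervals. A probabilistic fact is *vacuous* if its interval is $[0,1]$, and *precise* if its interval is a point.

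Programs are consistent, and they are propositional unless stated otherwise. Numbers are fractions written in binary, and the size $|\theta|$ is measured in bits.

The outcomes are atoms `x(1)`, …, `x(n)`, exactly one of which holds in each stable model. A *selection* fixes an admissible distribution for each annotated disjunction, and hence a probability $\Pr(\lambda)$ for each composite choice $\lambda$. Let $\mathcal M(\theta)\subseteq\Delta_n$ consist of all sums
$$\sum_\lambda\Pr(\lambda)\,p_\lambda ,$$
where $\Pr$ comes from a selection and $p_\lambda$ is any distribution on the outcomes that occur in stable models for $\lambda$. The lower envelope of $\mathcal M(\theta)$ is the lower probability that [11] assigns to sets of outcomes.

We say that $\theta$ *specifies* $K$ if $\operatorname{conv}\mathcal M(\theta)=K$. It *specifies $K$ given* an atom `ok` if $\underline{\Pr}(\texttt{ok})>0$ and $K$ is the convex hull of the distributions of the outcome conditional on `ok`. Our constructions produce $K$ even before convex hulls are taken.

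The next observation is the usual obstruction to simulating dice with rational coins in bounded time; see, e.g., [7].

**Lemma 1** *Let an interval program $\theta$ specify $K$. Then $\log_2\operatorname{den}(K)\le|\theta|$. If $\theta$ is allowed to contain variables, the product of the distinct primes dividing $\operatorname{den}(K)$ is still at most $2^{|\theta|}$.*

**Proof** By multilinearity, each vertex of $K$ is obtained with every $p_\lambda$ a point mass and every annotated disjunction at a vertex of its own set. At such a local vertex, all probabilities but at most one are interval endpoints. So $\operatorname{den}(K)$ divides the product of all denominators in the ground program. Grounding introduces no new primes. ■

### 2.3. Chain Programs

A *fact program* is an acyclic program whose only probabilistic constructs are interval-valued facts, placed on distinct atoms that head no rule. It is a credal network over its dependency graph [11, Theorem 4]. Its *treewidth* is that of the moral graph of this network.

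A *chain program* has facts $F_1,F_2,\dots$, each precise or vacuous, and states $S_0,S_1,\dots$, each with at most $W$ values. The state $S_0$ is fixed, $S_t$ is a function of $(S_{t-1},F_t)$ that may depend on $t$, and the last state determines the outcome and `ok`. We encode each state by $\lceil\log_2W\rceil$ atoms and tabulate the functions by rules such as

```
[0,1]::f(8).
s(8,1) :- s(7,1), not s(7,2), f(8).
```

This gives a fact program of treewidth $O(\log W)$. If each state is viewed as one variable, the arcs $S_{t-1}\to S_t\leftarrow F_t$ form a polytree.

It is convenient to describe a chain program as a randomized machine that reads a word once. A letter from an alphabet $A$ is supplied by $\lceil\log_2|A|\rceil$ vacuous facts, through any surjection onto $A$. A random transition is simulated by one precise fact for each entry of its matrix, using the translation of precise annotated disjunctions in [11, Section 4.2]. One extra bit records whether the transition has already been made.

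Thus a machine with polynomially many steps, states and letters, and with transition probabilities of polynomial length, yields a chain program of polynomial size. Fixing the vacuous facts fixes the word. Any other selection gives a mixture over words, independent of the machine's coins.

## 3. Specifying Credal Sets With Chain Programs

Let $V\subseteq\Delta_n$ be a nonempty set of vectors whose coordinates are multiples of $1/D$. Suppose that a nondeterministic circuit $C$ accepts exactly the integer vectors $Dv$ with $v\in V$. We want to specify $K=\operatorname{conv}V$. In this section, "polynomial" means polynomial in $n$, $\log D$ and $|C|$.

The word read by the machine will propose a point of $V$, together with an accepting computation of $C$. The machine has too little memory to verify the computation, but it can test one gate. So we ask for many proposals, test one random part of each, and sample from a random proposal, as in the cut-and-choose method of cryptography. If a test fails, the machine falls back on a central point $c\in K$.

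A false proposal then has two effects. It pushes the output distribution outward when it is used, and it pulls the distribution toward $c$ when it is caught. With enough proposals the second effect dominates.

This alone does not suffice, since no pull toward $c$ can undo a step out of the affine hull of $K$. We therefore design the tests so that their values add up to exactly the correction that is needed.

### 3.1. Proposals and Tests

Call a basis $v_1,\dots,v_d\in V$ of the linear span of $V$ a *spanner* if every $v\in V$ has coordinates in $[-3,3]$ with respect to it. This is an approximate barycentric spanner in the sense of Awerbuch and Kleinberg [2]. One always exists: by Cramer's rule, a basis of largest absolute determinant gives coordinates in $[-1,1]$.

In the next lemma, $g(z)$ is the distribution proposed by a word $z$, and $h(z)$ is its corrected version.

**Lemma 2** *There are a point $c\in K$, positive integers $R,M,s$, a product $Z$ of finite alphabets, maps $g:Z\to\Delta_n$ and $h:Z\to\mathbb R^n$, tests $e_1,\dots,e_s:Z\to\mathbb Z$, and vectors $H_1,\dots,H_s\in\mathbb Q^n$ with the following properties. Call $z\in Z$ valid if all tests vanish at $z$.*

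1. *$V=\{g(z):z\text{ is valid}\}$.*
2. *$h(z)-c\in R\,(K-c)$ for every $z$.*
3. *$h(z)=g(z)+\sum_\tau e_\tau(z)H_\tau$ for every $z$.*
4. *$|e_\tau(z)|\le4M$, the coordinates of $H_\tau$ sum to zero, and $|H_\tau|\le Rc$ coordinatewise.*
5. *A machine with polynomially many states that reads $z$ once can evaluate any one test, or sample from $g(z)$.*

*The numbers $R,M,s$, the word length, the alphabet sizes and all bit lengths are polynomial. Given $C$, $D$ and a spanner, the construction takes polynomial time.*

**Proof** Take a spanner, and put $c=\frac1d\sum_jv_j$ and $R=12d$. Every $v\in V$ satisfies $v\le3dc$ coordinatewise. We may therefore discard the outcomes with $c_i=0$. A word has four groups of letters.

*Letters for $g$.* We split $D$ into integer weights. Put $r_1=D$, $w_t=\lceil r_t/n\rceil$ and $r_{t+1}=r_t-w_t$, and stop when nothing remains. Since $r_{t+1}\le(1-1/n)r_t$, there are at most $1+n\ln D$ weights.

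For every $v\in V$, the weights can be assigned to outcomes so that outcome $i$ receives exactly $Dv_i$. Indeed, before step $t$ the unmet demands are nonnegative integers with sum $r_t$, so one of them is at least $w_t$. A weight assigned to $i$ satisfies $w_t/D\le v_i\le Rc_i$.

Accordingly, let the letter $x_t$ range over the nonempty alphabet $\{i:w_t/D\le Rc_i\}$, and define
$$g(z)=\sum_t\frac{w_t}{D}\,\delta_{x_t}.$$
The machine samples from $g(z)$ by drawing $t$ with probability $w_t/D$ and remembering $x_t$.

*Letters for $h$.* Let $Q\le D^d$ be the absolute value of a nonzero $d\times d$ minor of the integer matrix with columns $Dv_j$. Use a bit $y_{j\ell}$ for each $j\le d$ and each $\ell\ge0$ with $2^\ell\le6Q$, and define
$$h(z)=c+\sum_{j,\ell}y_{j\ell}\,\frac{2^\ell}{Q}\,(v_j-c).$$
The coefficients of the vectors $v_j-c$ are nonnegative and sum to at most $12d$. This proves (2).

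Every $v\in V$ is a value of $h$. To see this, write $v=\sum_j\lambda_jv_j$. Then $\sum_j\lambda_j=1$ and $\sum_j(v_j-c)=0$, so
$$v-c=\sum_j(\lambda_j+3)(v_j-c).$$
By Cramer's rule, $Q(\lambda_j+3)$ is an integer in $[0,6Q]$, and we let the $y_{j\ell}$ be its binary digits.

*Letters for the circuit.* Extend $C$ by a circuit that computes $Dg(z)$ from the letters $x_t$. Add one bit for each auxiliary input and each gate. For each gate, add a test that is 0 if the bit of the gate agrees with its inputs, and 1 otherwise. Add a similar test for acceptance. Each of these tests depends on at most three letters. We set $H_\tau=0$ for all of them.

*Letters for carries.* Put $E=dDQ$. For each outcome $i$, the quantity $E(h_i-g_i)$ is a sum of at most $M$ terms $a\xi$, with $M$ polynomial. Here $\xi\in\{0,1\}$ is constant or depends on one letter, and $a$ is an integer with $|a|\le ERc_i$. For the terms of $g_i$, this bound follows from the choice of alphabets. For those of $h_i$, it follows from $|(v_j)_i-c_i|\le dc_i$.

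Let $B_i$ be the largest bit length of these $|a|$. Expanding each $|a|$ in binary gives
$$E(h_i-g_i)=\sum_{\ell=0}^{B_i-1}2^\ell f_{i\ell},$$
where $f_{i\ell}$ is a sum of at most $M$ terms $\pm\xi$, and $2^\ell\le ERc_i$ throughout the sum.

Add letters $u_{i\ell}\in\{-M,\dots,M\}$ for $0<\ell<B_i$, and set $u_{i0}=u_{iB_i}=0$. For $0\le\ell<B_i$, add the test and vector
$$e_{i\ell}=f_{i\ell}+u_{i\ell}-2u_{i,\ell+1},\qquad H_{i\ell}=\frac{2^\ell}{E}\,(\delta_i-c).$$
A counter with values in $[-4M,4M]$ evaluates this test, which completes (5). Property (4) follows from $2^\ell/E\le Rc_i$.

The carries telescope, so $\sum_\ell2^\ell e_{i\ell}=E(h_i-g_i)$ for every word. The coordinates of $h-g$ sum to zero, and hence
$$\sum_{i,\ell}e_{i\ell}H_{i\ell}=\sum_i(h_i-g_i)(\delta_i-c)=h-g.$$
This is (3).

It remains to prove (1). If $z$ is valid, the circuit tests give $g(z)\in V$. Conversely, given $v\in V$, choose letters with $g=h=v$, an accepting computation, and
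$$u_{i\ell}=2^{-\ell}\sum_{j<\ell}2^jf_{ij}.$$
This number has absolute value at most $M$. It is an integer because $\sum_j2^jf_{ij}=0$. With these letters all tests vanish. ■

### 3.2. Exact Specification by Random Tests

We can now assemble the machine.

**Theorem 3** *Let $V\subseteq\Delta_n\cap\frac1D\mathbb Z^n$ be nonempty, and let a nondeterministic circuit $C$ accept exactly $DV$. There is a chain program $\theta$, of size polynomial in $n$, $\log D$ and $|C|$, with $\mathcal M(\theta)=\operatorname{conv}V$. It can be computed in polynomial time from $C$, $D$ and a spanner.*

**Proof** Apply Lemma 2 and put $k=4RMs+1$. The machine reads words $z^1,\dots,z^k\in Z$. It draws a uniform index $b^*\le k$, and it applies an independent uniformly chosen test to each word. A test *fails* if its value is nonzero. The outcome is drawn as follows.

- If no test fails on a word other than $z^{b^*}$, draw from $g(z^{b^*})$.
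- If exactly one test fails overall, and it is test $\tau$, with value $e$, on a word other than $z^{b^*}$, draw from $c+\frac{se}{k-1}H_\tau$.
- Otherwise, draw from $c$.

The vector in the second case is a distribution, by property (4) and the choice of $k$.

The machine stores $b^*$, the state of the sampler and the state of the current test. It also stores whether zero, one or more tests have failed, together with the position, name and value of the first failure. So it has polynomially many states.

Fix the words. Let $q_b$ be the fraction of tests that fail on $z^b$, and put $\varphi_b=\prod_{a\ne b}(1-q_a)$. Let $P$ be the distribution of the outcome. The first case contributes
$$\frac1k\sum_b\varphi_b\,\bigl(g(z^b)-c\bigr)$$
to $P-c$. By property (3), the second case contributes
$$\sum_b\frac{k-1}{k}\,\varphi_b\sum_\tau\frac1s\cdot\frac{s\,e_\tau(z^b)}{k-1}H_\tau=\frac1k\sum_b\varphi_b\,\bigl(h(z^b)-g(z^b)\bigr).$$
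The third contributes nothing. Therefore
$$P-c=\frac1k\sum_b\varphi_b\,\bigl(h(z^b)-c\bigr).\tag{$*$}$$

The set $K-c$ is convex and contains 0. If $z^b$ is valid, then $h(z^b)=g(z^b)\in K$. If not, then $q_b\ge1/s$ and property (2) applies. In both cases
$$h(z^b)-c\in(1+Rsq_b)(K-c).$$

Let $\pi_0=\prod_a(1-q_a)$ and $\pi_1=\sum_b\varphi_bq_b$. These are the probabilities of no failure and of exactly one failure. Since $\varphi_b=\pi_0+\varphi_bq_b$, equation $(*)$ gives $P-c\in\gamma(K-c)$ with
$$\gamma=\frac1k\sum_b\varphi_b(1+Rsq_b)=\pi_0+\frac{1+Rs}{k}\,\pi_1\le\pi_0+\pi_1\le1.$$
Thus $P\in K$ for all words, and so also for all mixtures of words. Moreover, $k$ copies of a valid word $z$ give $P=g(z)$, so every point of $V$ is attained.

Finally, run $n$ independent copies of this machine in succession, keeping one stored outcome. After each copy but the first, a vacuous fact decides whether its outcome replaces the stored one. This yields exactly the convex combinations of $n$ attainable distributions. By Carathéodory's theorem, these make up $K$. ■

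For example, suppose that a circuit computes a 2-monotone lower probability whose values are multiples of $1/D$. The vertices of its credal set are the vectors of increments along orderings of the outcomes [14], and a circuit can guess the ordering. So the set has a chain program of polynomial size. For a belief function, this holds even when there are exponentially many focal sets.

The theorem also applies to the convex hull of the uniform distributions on the edge sets of Hamiltonian cycles of a complete graph. That set cannot be described by polynomially many linear inequalities, even with auxiliary variables [8].

### 3.3. Evidence

An observation removes the need for a common denominator, because each vertex can be rescaled separately.

**Corollary 4** *Suppose that each vertex of $K\subseteq\Delta_n$ has a denominator of at most $2^b$. Let $a\ge1$ and $B\ge a+b$. Let a nondeterministic circuit $C$ recognize the nonzero vectors in $\{0,\dots,2^B\}^n$ whose normalization lies in $K$. Then a chain program of size polynomial in $n$, $B$ and $|C|$ specifies $K$ given `ok`, with $\underline{\Pr}(\texttt{ok})\ge1-2^{-a}$.*

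**Proof** Consider the polytope
$$\widetilde K=\{(tp,\,1-t):p\in K,\ 1-2^{-a}\le t\le1\}\subseteq\Delta_{n+1}.$$
Let $V$ consist of its points whose coordinates are multiples of $2^{-B}$. If a vertex $v$ of $K$ has denominator $q\le 2^b$, some multiple $t$ of $q2^{-B}$ lies in $[1-2^{-a},1]$, and then $(tv,1-t)\in V$.

Apply Theorem 3 to $V$. Let `ok` be false exactly on outcome $n+1$, and report outcome 1 in that case. The conditional distributions form a convex subset of $K$ that contains every vertex. ■

## 4. Expressivity of Short Programs

Theorem 3 has a converse, and the converse applies to many more programs than chains. Together they give our characterization.

**Theorem 5** *For a family of nonempty rational polytopes $K_n\subseteq\Delta_n$, the following are equivalent.*

*(a) The family is specified by chain programs of polynomial size.*

*(b) It is specified by fact programs of polynomial size and treewidth $O(\log n)$.*

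*(c) It is specified by fact programs of polynomial size for which polynomial-size circuits compute the exact distribution of the outcome from any choice of interval endpoints.*

*(d) Its membership problem is in NP/poly, and $\log\operatorname{den}(K_n)$ is polynomially bounded.*

*The same holds for specification given `ok`, with two changes. In (c), the circuits compute the conditional distribution. In (d), it is only required that each vertex have polynomial bit length, in addition to membership in NP/poly.*

**Proof** We saw in Section 2.3 that (a) implies (b). Variable elimination shows that (b) implies (c).

Assume (c). Then $K_n$ is the convex hull of the distributions obtained at endpoint choices. This remains true given `ok`, since the posterior of a mixture is a mixture of posteriors. To certify $p\in K_n$, guess $n$ endpoint choices, compute their distributions, and check by linear programming that $p$ lies in their convex hull. The vertices are outputs of the circuits, so they have polynomial bit length. Without evidence, Lemma 1 also bounds $\operatorname{den}(K_n)$. This proves (d).

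Finally, (d) implies (a) by Theorem 3, with $D=\operatorname{den}(K_n)$ and $V=K_n\cap\frac1D\mathbb Z^n$. With evidence, use Corollary 4 instead. ■

Condition (c) covers fact programs that compile into polynomial-size representations in any language with polynomial-time weighted model counting. As a means of specifying credal sets over explicit outcomes, none of these is more than polynomially more succinct than chains. The argument from (c) to (d) also applies to the strong extension of any credal polytree whose local sets are listed by their vertices. So (d) also characterizes the single-variable marginals of such polytrees of polynomial size.

One may hope to lower the treewidth further by spreading the outcome atoms over the program. In general this saves at most a constant factor.

**Theorem 6** *For every prime $q$ there is a credal set on $n=q^2$ outcomes that has a chain program of size polynomial in $n$, and such that every fact program specifying it without evidence, of whatever size, has treewidth at least $\frac12\log_2n-O(1)$.*

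**Proof** The outcomes are the points of $\mathbb F_q^2$. For each polynomial $f$ of degree at most $r=\lfloor q/8\rfloor$, let $u_f$ be the uniform distribution on its graph. Let $K$ be the convex hull of the $u_f$, each of which is a vertex. Theorem 3 gives the chain program.

Let $q$ be large, and let a fact program of treewidth $w$ specify $K$. Some set $S$ of at most $w+1$ atoms separates its moral graph into sides $A$ and $B$, each with at most $2n/3$ outcome atoms [13]. We may assume $|S|\le n/12$, so each side has at least $n/4$ outcome atoms.

The values of a random $f$ are pairwise independent. By Chebyshev's inequality, at least half of the $q^{r+1}$ polynomials therefore have more than $r$ points on each side. For each of these, fix a selection that yields $u_f$.

Every probability table of the network lies within $A\cup S$ or within $B\cup S$, and we assign it to one such side. For a truth assignment $\sigma$ to $S$, let $\alpha_\sigma$ be the product of the tables of side $A$, summed over the atoms in $A$. Define $\beta_\sigma$ likewise for $B$. These numbers lie in $[0,1]$, since each side includes the tables of its own atoms. An outcome $i$ outside $B$ has probability $\sum_\sigma\alpha_{i\sigma}\beta_\sigma$, where $\alpha_{i\sigma}\in[0,1]$ depends only on the tables of $A$. The symmetric statement holds for outcomes in $B$.

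Put $W=2^{|S|}$. Suppose that the vectors $(\alpha,\beta)$ of two of our polynomials $f\ne f'$ differ by at most $1/(8nW)$ in every coordinate. Combine the $A$-tables of $f$ with the $B$-tables of $f'$. This is a selection, so it yields some $p\in K$. Each coordinate of $p$ outside $B$ is within $1/(8n)$ of $u_f$, and each coordinate in $B$ is within $1/(8n)$ of $u_{f'}$.

Write $p$ as a mixture of vertices. It puts mass at most $1/8$ outside the two graphs, whereas any third vertex puts mass at least $1-2r/q\ge3/4$ there. So the other vertices have total weight at most $1/6$. Some outcome in $A$ lies on the graph of $f$ but not on that of $f'$. It forces the weight of $u_f$ to be at least $1-\frac1{8q}-\frac16>\frac12$. The same holds for $u_{f'}$, which is impossible.

Dividing $[0,1]^{2W}$ into cubes of side $1/(8nW)$ now gives $(8nW)^{2W}\ge q^{r+1}/2$. Hence $2^{w+1}\ge W=\Omega(q)$. ■

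In the other direction, allowing large treewidth and negative cycles changes the sets that can be specified only slightly.

**Theorem 7** *Let $\theta$ be a consistent propositional program whose logical rules are nondisjunctive, possibly with negative cycles and parameterized annotated disjunctions. For every $\varepsilon>0$ there is a chain program, of size polynomial in $|\theta|$ and $1/\varepsilon$, whose upper expectations differ from those of $\theta$ by at most $\varepsilon$ for all functions from the outcomes to $[0,1]$. Unless the polynomial hierarchy collapses, exact agreement in polynomial size is impossible, even for fact programs.*

**Proof** Let $\zeta$ range over the selections that put every annotated disjunction at a vertex of its set. These have polynomial bit length and can be recognized in polynomial time. Let $\omega$ consist of one independent uniform number in $[0,1]$ for each annotated disjunction. Comparing these numbers with cumulative probabilities turns $(\zeta,\omega)$ into a composite choice. Let $O(\zeta,\omega)$ be the set of outcomes in its stable models. The upper expectation of $f$ is
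$$\max_\zeta\ \mathbb E_\omega\max_{i\in O(\zeta,\omega)}f(i).$$

Apply Hoeffding's inequality, with a union bound over all $\zeta$ and all $f$ whose values are multiples of $\varepsilon/4$. This gives polynomially many points $\omega_1,\dots,\omega_N$ whose averages approximate all these expectations within $\varepsilon/2$. By rounding, they work within $\varepsilon$ for every $f$. We may replace each coordinate of each $\omega_j$ by a rational of polynomial length that lies between the same two consecutive cumulative probabilities, taken over all $\zeta$.

Let $V$ consist of the vectors $\frac1N\sum_j\delta_{i_j}$ for which some $\zeta$ satisfies $i_j\in O(\zeta,\omega_j)$ for all $j$. A nondeterministic circuit recognizes $V$ by guessing $\zeta$ and $N$ stable models. These can be checked in polynomial time because the rules are nondisjunctive. Theorem 3, with $D=N$, proves the first claim.

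For the second claim, let vacuous facts $z_t$ indicate which clauses are present in a 3-CNF formula on $m$ variables. With probability $1/2$, the program outputs $(t,z_t)$ for a uniform $t$. Otherwise it outputs whether a uniform assignment satisfies the formula.

Given a formula, consider the distribution that encodes it on the outcomes $(t,z_t)$ and gives probability $1/2$ to "not satisfied". This distribution lies in the credal set exactly when the formula is unsatisfiable. Chain programs of polynomial size would thus give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ by Theorem 5, and this collapses the hierarchy [15]. ■

## 5. Specifying Credal Sets Given by Linear Inequalities

We now return to parameterized annotated disjunctions. Their membership problem is easy, so only the condition on denominators remains.

### 5.1. General Inequalities

In this case a spanner can be found by linear programming, which makes the translation effective.

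**Theorem 8** *Let a parameterized annotated disjunction of size $L$, with non-strict rational inequalities, define a nonempty set $K$.*

1. *The smallest interval program specifying $K$ has size at least $\log_2\operatorname{den}(K)$, and at most polynomial in $L+\log\operatorname{den}(K)$. Given any positive multiple $D$ of $\operatorname{den}(K)$, a chain program with $\mathcal M(\theta)=K$ can be computed in time polynomial in $L+\log D$.*
2. *For every $a\ge1$, a chain program that specifies $K$ given `ok`, with $\underline{\Pr}(\texttt{ok})\ge1-2^{-a}$, can be computed in time polynomial in $L+a$.*

**Proof** The lower bound is Lemma 1. For the upper bounds, the required circuits just check the inequalities, so it suffices to compute spanners. Each vertex has a denominator of at most $2^b$, with $b$ polynomial in $L$.

We follow [2]. First find a basis of the span of $K$ that consists of vertices, by repeatedly maximizing and minimizing a basis of the linear forms that vanish on the vertices already found. Then, as long as linear programming finds a vertex with a coordinate of absolute value above 2, exchange it for the corresponding basis vector. Each exchange at least doubles a fixed nonzero maximal minor, whose absolute value lies in $[2^{-bn},1]$. So there are at most $bn$ exchanges. Theorem 3, applied to $K\cap\frac1D\mathbb Z^n$, now gives part 1.

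For part 2, run this procedure on the polytope $\widetilde K$ of Corollary 4, whose inequalities are obtained by homogenization. Each basis vector has the form $(tv,1-t)$ for a vertex $v$ of $K$. Changing $t$ by at most $2^{b-B}$ moves it into the set $V$ of that corollary.

The basis has bit length polynomial in $L+a$ and does not depend on $B$. So, for a polynomially large $B$, the matrix of this change of basis is within $1/3$ of the identity in the $\ell_\infty$ operator norm. Coordinates in the new basis are then at most $2/(1-\frac13)=3$ in absolute value, and we have a spanner. ■

The translation can be used inside any larger program. Replace an annotated disjunctive rule with heads $A_i$ by its chain program, on fresh atoms, and add the rules

```
Ai :- x(i), B1, ..., Bm.
```

Here the $B_j$ are the logical literals of the original body. The chains are independent, and each produces exactly the distributions that its rule allowed. So the semantics over the original atoms is unchanged, provided that in part 2 we condition on all the `ok` atoms. No cycles or disjunctions are introduced.

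The common denominator can be very long. Take the second rule of the introduction, with constraints $P_i\le2^{i-1}P_0$ for $1\le i\le m$. For $S\subseteq\{1,\dots,m\}$, put $k=\sum_{i\in S}2^{i-1}$. Then
$$\Pr(S)\le kP_0\le k\,(1-\Pr(S)),$$
with equality when the constraints in $S$ are tight and the remaining $P_i$, $i\ge1$, vanish. Hence $\underline{\Pr}(S^c)=1/(k+1)$, and all the numbers $1,\frac12,\frac13,\dots,\frac1{2^m}$ occur as lower probabilities.

By Chebyshev's estimate, the product of the primes up to $2^m$ has $\Omega(2^m)$ bits. By Lemma 1, every interval program with the same lower probabilities has size $\Omega(2^m)$. This holds even if it uses variables, disjunction and negative cycles.

### 5.2. A Dichotomy

We finish by deciding which kinds of assessment can cause such growth. A *pattern* is a vector of nonzero integers. Given a finite set $\Gamma$ of patterns, a *$\Gamma$-disjunction* is a parameterized annotated disjunction in which each constraint is either a rational bound on one probability or has the form
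$$a_1X_{i_1}+\dots+a_rX_{i_r}\le\beta,$$
with $a\in\Gamma$, distinct variables and rational $\beta$. A pattern is *simple* if it has one entry, or two entries of equal absolute value.

**Theorem 9** *If every pattern in $\Gamma$ is simple, then $\Gamma$-disjunctions with nonempty credal sets translate exactly into chain programs in polynomial time, without evidence. Otherwise there are $\Gamma$-disjunctions, with $O(m)$ outcomes and size polynomial in $m$, such that every interval program specifying the same set without evidence has size $2^{\Omega(m)}$, even if it uses variables.*

**Proof** *Simple patterns.* Scale all coefficients to $\pm1$, and let $Q$ be a common denominator of the resulting constants. A vertex is determined by the normalization equation and $n-1$ further tight constraints, all linearly independent. View those $n-1$ constraints as edges and loops on the variables. A component with $j$ variables has $j-1$ or $j$ of them, so exactly one component is a tree.

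Within a component, every variable equals $\pm t$ plus a multiple of $1/Q$, where $t$ is one chosen variable. If the component is not a tree, its extra equation makes $t$ a multiple of $1/(2Q)$. In the tree, normalization then makes $jt$ such a multiple for some integer $j$ with $1\le j\le n$. Thus $\operatorname{den}(K)$ divides $2Q\,n!$, and Theorem 8 applies.

*Other patterns.* Let $a\in\Gamma$ be a pattern that is not simple. We first build a cone in real variables $y$, using sign constraints and pattern constraints with $\beta=0$. Variables fixed at zero allow us to omit entries of $a$.

A *link* from $y$ to $y'$ is a fixed list of constraints, each introducing one new variable, that force $y'=\mu y$ when all are tight. There is a link with rational $\mu>0$ and $\mu\ne1$:

- If two entries differ in absolute value, say $a_1$ and $a_2$, then two constraints give $\mu=(a_1/a_2)^2$.
- Otherwise there are three entries of equal absolute value, and we may assume $a_1=a_2$. Using these two entries twice produces a copy of $y$. Applying all three to $y$, its copy and a new variable produces $\pm2y$. Doing this twice gives $\mu=4$.

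Write $\mu=p/q$ in lowest terms, and put $G=\max(p,q)\ge2$. Join $y_0,\dots,y_m$ by links. Attach to each $y_i$ a further $G-1$ *leaves* $y'$, constrained by $a_1y_i+a_2y'\le0$ and $a_2y'\ge0$.

For $r\in\{0,\dots,G-1\}^{m+1}$, define a point $y^r$ as follows. Set $y_0=-\operatorname{sign}(a_1)$ and make all links tight. Give $r_i$ of the leaves of $y_i$ the value $-a_1y_i/a_2$, and give the others the value 0. This point is feasible, and its tight constraints determine it up to scale. Its coordinates sum to
$$\sigma_r=y_0+A\sum_{i<m}\mu^i+\frac{|a_1|}{a_2}\sum_{i\le m}r_i\mu^i,$$
where the rational $A$ depends only on the pattern.

For a suitable fixed positive integer $C$, the numbers $N_r=Cq^m\sigma_r$ are integers of absolute value $O(G^m)$. They are distinct. Indeed, by the rational root theorem, $p/q$ is not a root of any nonzero integer polynomial whose coefficients are all smaller than $G$ in absolute value. So we can keep at least $(G^{m+1}-1)/2$ indices $r$ for which the $N_r$ are nonzero and share a sign.

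Let $n$ be the number of variables, let $\eta=\pm2^{-J}$ have that sign, and substitute
$$y_j=X_j-(1-\eta)/n$$
for every variable. We obtain a $\Gamma$-disjunction whose normalization equation reads $\sum_jy_j=\eta$. For a large enough $J=O(m)$, each retained point $y=\eta y^r/\sigma_r$ has all $X_j>0$, and it is therefore a vertex of the credal set $K$. At this vertex $y_0=\pm Cq^m/(2^JN_r)$. Hence every prime factor of $N_r$ divides $2Cqn\operatorname{den}(K)$.

Let $\mathcal P$ be the set of prime factors of the retained $N_r$. For some integer $Y=\Theta(G^m)$ and some constant $\kappa>0$, the $|N_r|$ are at least $\kappa Y$ distinct integers in $[1,Y]$. Their product divides $Y!$ and has all its prime factors in $\mathcal P$. Legendre's formula and Mertens' estimate give
$$\ln\bigl(\lceil\kappa Y\rceil!\bigr)\le Y\sum_{\ell\in\mathcal P}\frac{\ln\ell}{\ell-1}\le Y\cdot O\bigl(\log(1+|\mathcal P|)\bigr).$$
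The left side is $\Omega(Ym)$, so $|\mathcal P|=2^{\Omega(m)}$. All but $O(\log m)$ of these primes divide $\operatorname{den}(K)$, and Lemma 1 completes the proof. ■

In particular, interval-valued annotated disjunctions translate into interval-valued facts in polynomial time, which removes the exponential cost in [11, Theorem 3]. The same holds for non-strict comparisons between outcomes, although these can produce exponentially many vertices [12]. In contrast, together with intervals, judgments of the form $X\ge2Y$ or $X\ge Y+Z$ can force exponential size.

## 6. Conclusion

For acyclic programs of logarithmic treewidth, the size needed to specify a credal set over explicit outcomes is determined, up to a polynomial, by two quantities. One is the nondeterministic complexity of membership, and the other is the length of the common denominator of the vertices. For non-strict linear inequalities only the second matters, and a single observation removes it.

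These results concern representation. They do not make inference tractable, and we have not optimized the polynomials.

Two questions remain open. The lower bounds of Section 5 count digits, so they do not rule out propositional programs with few rules and exponentially long numerals. Also, for programs of unrestricted treewidth we have only the approximate description in Theorem 7, and only in the nondisjunctive case.
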